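\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\Nn}{\mathcal N_n}
\newcommand{\In}{\mathcal I_n}
\newcommand{\Gn}{\mathcal G_n}
\newcommand{\Fn}{\mathcal F_n}
\newenvironment{proofof}[1]
{\par\medskip\noindent{\bf Proof of #1.}\quad}
{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\begin{center}
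{\sc\Large A Counting Proof of Consistency for\\[4pt]
$k$-Nearest Neighbor Collaborative Recommendation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A collaborative recommendation system predicts a missing rating
from the ratings of similar users. Biau, Cadre and Rouvi\`ere proved that the
cosine-type nearest neighbor predictor is consistent in a model where users
disclose their ratings gradually. We give a short, self-contained proof of
their theorem. The new user is exchangeable with the database users as they
were on their first visit, so that a pigeonhole count can replace the whole
analysis of the disclosure process. Fewer hypotheses are needed, and no
consistency theorem is quoted. The same argument gives their rate of
convergence, without its two terms due to unrated items.
\end{abstract}

\section{Introduction}
To guess how much someone will like a film, one may look for people who have
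judged other films in much the same way, and average their opinions. This
principle underlies the neighborhood methods of collaborative recommendation
(Resnick et al.~\cite{Res}; see Adomavicius and Tuzhilin~\cite{AT} for a
survey). It differs from ordinary nearest neighbor regression in that each
person has rated only some of the items, and that this list changes with time.
\bigskip

Biau et al.~\cite{BCR} built a sequential model for this situation. Their
main result, Theorem~4.1, is the $L_1$ consistency of the cosine-type
$k_n$-nearest neighbor estimate, and their proof is the only one we know. It
compares the estimate with an auxiliary one, based on the users who have rated
all the items rated by the new user. Five lemmas control the number of such
users and the probability that the two estimates differ. The auxiliary
estimate is then handled by carrying the consistency theorem of
Stone~\cite{Sto}, quoted from Gy\"orfi et al.~\cite{GKKW}, over to samples of
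random size.
\bigskip

Our starting point is a symmetry of the model: on their first visits, all
users have the same distribution, the new one included. Sort them into $q$
classes according to that visit. At most $qk_n$ users lie in classes of size
$k_n$ or less, so the new user is unlikely to be one of them. This one count
shows both that the selected neighbors are close and that they have rated all
the relevant items. It replaces the five lemmas, and there is no need for an
auxiliary estimate or for any study of later visits. What remains is a single
inequality, which yields consistency and rates together.
\bigskip

The other ingredients are classical, and we prove those we use. The
approximation scheme of Proposition~\ref{pro:main} and the cone argument of
Lemma~\ref{lem:cones} are due to Stone~\cite{Sto}; see Gy\"orfi et
al.~\cite{GPWW} for a recent discussion. We follow Collins et al.~\cite{CKP}
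in setting aside the points equal to the query, which makes ties harmless. The
shrinking of neighborhoods goes back to Cover and Hart~\cite{CH}. For fully
observed data, covering and symmetry arguments akin to our count appear in
Kulkarni and Posner~\cite{KP}, Biau and Devroye~\cite[Chapter~2]{BD} and
Shalev-Shwartz and Ben-David~\cite[Chapter~19]{SB}. Grouping observations by
their pattern of missing values is also a familiar device (e.g., Ayme et
al.~\cite{ABDS}).
\bigskip

Section 2 recalls the model, and section 3 the assumption on the regression
function. Consistency is proved in section 4 and rates are derived in
section 5. The two counting lemmas are in section 6.

\section{The recommendation model}
\subsection{Users and ratings}
There are $d+1$ items, rated on a scale $[1,s]$ with $s>1$. The preferences of
the new user form a random pair $(\bX,Y)\in[1,s]^d\times[1,s]$, where $Y$ is
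the rating to be predicted. Those of the database users are copies
$(\bX_i,Y_i)$, $i\geq1$, of this pair.
\bigskip

The new user has rated a non-empty random set of items
$M\subset\{1,\hdots,d\}$. User $i$ arrives at time $i$, and by time $n\geq i$
has rated the set $M_i^{n+1-i}$. The sequences
$M_i^1\subset M_i^2\subset\hdots$ of subsets of $\{1,\hdots,d\}$ have a common
distribution and, as in \cite[section~2.2]{BCR},
\begin{equation}\label{eq:same}
M_i^1\mbox{ is distributed as }M.
\end{equation}
At time $n$, the rating $Y_i$ is known for $i$ in a non-empty random set
$\Rn\subset\{1,\hdots,n\}$. For each $n$, the pair $(\bX,Y)$, the pairs
$(\bX_i,Y_i)$, the sequences $(M_i^j)_{j\geq1}$ and the sets $M$ and $\Rn$ are
mutually independent.

\begin{rem}
The independence of $(\bX,Y)$ from the other variables, and of $\Rn$ from the
ratings, is implicit in \cite{BCR}, where both are used in the proof of
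Theorem~4.1. The latter cannot be omitted: if $\bX$ is constant,
$M=\{1,\hdots,d\}$, $Y$ is uniform on $\{1,s\}$ and
$\Rn=\{1\}\cup\{i\leq n:Y_i=s\}$, then the estimate below tends to $s$ rather
than $(1+s)/2$.
\end{rem}

\subsection{The estimate}
Let $\|.\|$ be the Euclidean norm, and let $\bx[m]$ be the vector $\bx$ with
its coordinates outside the set $m$ replaced by $0$. We observe
$\bX^\star=\bX[M]$ and wish to estimate
$\eta(\bX^\star)=\esp[Y\,|\,\bX^\star]$. At time $n$, user $i$ and the new
user have the items $H_i=M\cap M_i^{n+1-i}$ in common, and their similarity is
$$S_i=\frac{|H_i|}{|M|}\,\cos\big(\bX[H_i],\bX_i[H_i]\big)\in[0,1],$$
with $S_i=0$ if $H_i=\emptyset$. Given an integer $1\leq k_n\leq n$, let $\Nn$
consist of the $k_n$ users of $\Rn$ with the largest similarities, smaller
indices being preferred in a tie. If $|\Rn|<k_n$, let $\Nn=\emptyset$. The
cosine-type estimate of \cite{BCR} is
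$$\eta_n(\bX^\star)=\|\bX^\star\|\,\varphi_n,\qquad
\varphi_n=\frac1{k_n}\sum_{i\in\Nn}\frac{Y_i}{\|\bX_i[H_i]\|},$$
where a term with $H_i=\emptyset$ counts as $0$. All the other denominators
are at least $1$, so $0\leq\varphi_n\leq s$.

\section{The regression function}
Put
$$\bZ=\frac{\bX[M]}{\|\bX[M]\|},\quad U=\frac{Y}{\|\bX[M]\|},\quad
\bZ_i=\frac{\bX_i[M]}{\|\bX_i[M]\|},\quad U_i=\frac{Y_i}{\|\bX_i[M]\|},$$
and $\varphi(\bz)=\esp[U\,|\,\bZ=\bz]$. The variables $U$, $U_i$,
$\varphi(\bZ)$ and $\varphi(\bZ_i)$ lie in $[0,s]$ a.s. The basic assumption
of \cite{BCR}, shown there to be necessary for consistency, is
\begin{equation}
\eta(\bX^\star)=\|\bX^\star\|\,\varphi(\bZ)\quad\mbox{a.s.}\tag{$\mathbf F$}
\end{equation}
Let $\Gn$ be the $\sigma$-field generated by $M$, $\Rn$ and all the $M_i^j$,
and let $\Fn$ be generated by $\Gn$ and $\bZ,\bZ_1,\hdots,\bZ_n$.

\begin{fact}\label{fact:iid}
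Given $\Gn$, the pairs $(\bZ,U),(\bZ_1,U_1),\hdots,(\bZ_n,U_n)$ are
independent and identically distributed. Given $\Fn$, the set $\Nn$ is fixed,
and the variables $U_i-\varphi(\bZ_i)$, $i\leq n$, are independent and
centered.
\end{fact}
Indeed, the ratings are independent of $\Gn$, so the pairs are conditionally
independent, each with the law of $(\bZ,U)$ given $M$. This law still has
regression function $\varphi$, because $M$ is the set of nonzero coordinates
of $\bZ$. Finally, the cosine in $S_i$ equals $\cos(\bZ[H_i],\bZ_i[H_i])$, so
$S_i$ is $\Fn$-measurable.

\section{Consistency}
Call a user $i\in\Rn$ \emph{complete} if $H_i=M$, and let $\Ln$ be the set of
complete users. We convert similarities into distances, and define the radius
of the selected neighborhood, by
$$D_i=\sqrt{2-2S_i},\qquad\rho_n=\max_{i\in\Nn}D_i,$$
with $\rho_n=\sqrt2$ if $\Nn=\emptyset$. In all cases $\rho_n\leq\sqrt2$. A
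complete user has $S_i=\langle\bZ,\bZ_i\rangle$, and any other has
$S_i\leq|H_i|/|M|\leq1-1/d$. This proves the following fact.\footnote{The
penalty $|H_i|/|M|$ plays the same role in \cite[Lemma~6.5]{BCR}. The arXiv
version uses the threshold $1/2$ there; when $|M|>2$, a larger one such as
$1-1/d$ is required.}

\begin{fact}\label{fact:gap}
If $i\in\Ln$, then $D_i=\|\bZ_i-\bZ\|$. If $i\in\Rn\setminus\Ln$, then
$D_i\geq1/\sqrt d$.
\end{fact}

Here is the main result.

\begin{theo}\label{th:cons}
Assume $(\mathbf F)$. If $k_n\to\infty$ and $\esp[k_n/|\Rn|]\to0$, then
$$\esp\left|\eta_n(\bX^\star)-\eta(\bX^\star)\right|\to0
\quad\mbox{as }n\to\infty.$$
\end{theo}
This contains Theorem~4.1 of \cite{BCR}, where it is further supposed that
$|M|\geq2$, that the sets $\Rn$ increase with $|\Rn|\to\infty$ a.s., and that
every user eventually rates all $d$ items.

\begin{exmp}\label{ex:static}
Let $\Rn=\{1,\hdots,n\}$. The conditions on $k_n$ then read $k_n\to\infty$ and
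$k_n/n\to0$. They suffice even if $M_i^j=M_i^1$ for all $j$, that is, if
nobody ever returns to rate another item.
\end{exmp}

Let $q_\ell(\delta)$ be the least number of cells in a Borel partition of the
unit sphere of $\R^\ell$ into cells of diameter at most $\delta$. It is finite
by compactness, and nondecreasing in $\ell$. Set $\gamma=q_d(1/2)$. We call a
function $g$ \emph{$K$-Lipschitz} if $|g(\bz)-g(\bz')|\leq K\|\bz-\bz'\|$
whenever $\bz$ and $\bz'$ are normalized rating vectors with the same nonzero
coordinates. Both of our theorems come from the next inequality.

\begin{pro}\label{pro:main}
Assume $(\mathbf F)$. For every $K$-Lipschitz function $g$,
\begin{align*}
&\esp\left|\eta_n(\bX^\star)-\eta(\bX^\star)\right|\\
&\quad\leq s\sqrt d\left\{\frac s{\sqrt{k_n}}
+(\gamma+1)\,\esp|\varphi(\bZ)-g(\bZ)|+(K+s\sqrt d)\,\esp\rho_n\right\}.
\end{align*}
\end{pro}

\begin{proofof}{Proposition \ref{pro:main}}
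Write $f=|\varphi-g|$, $\In=\Nn\cap\Ln$ and
$$V_n=\frac1{k_n}\sum_{i\in\In}\big(U_i-\varphi(\bZ_i)\big).$$
We claim that
\begin{equation}\label{eq:point}
|\varphi_n-\varphi(\bZ)|\leq|V_n|
+\frac1{k_n}\sum_{i\in\In}f(\bZ_i)\ind_{\{\bZ_i\neq\bZ\}}
+f(\bZ)+(K+s\sqrt d)\rho_n.
\end{equation}
If $\rho_n\geq1/\sqrt d$, the left side is at most $s$ and the last term is at
least $s$. Otherwise, by Fact~\ref{fact:gap}, $\Nn$ consists of $k_n$ complete
users, each with $\|\bZ_i-\bZ\|\leq\rho_n$. Thus
$$\varphi_n-\varphi(\bZ)
=V_n+\frac1{k_n}\sum_{i\in\In}\big(\varphi(\bZ_i)-\varphi(\bZ)\big).$$
The summands with $\bZ_i=\bZ$ vanish, and the others are at most
$f(\bZ_i)+K\rho_n+f(\bZ)$ in absolute value. This proves \eqref{eq:point}.

Now take expectations. Conditioning on $\Fn$ gives $\esp V_n^2\leq s^2/k_n$
(Fact~\ref{fact:iid}), whence $\esp|V_n|\leq s/\sqrt{k_n}$. By
Lemma~\ref{lem:cones}, the second term on the right of \eqref{eq:point} has
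mean at most $\gamma\,\esp f(\bZ)$. It remains to use $(\mathbf F)$ and
$\|\bX^\star\|\leq s\sqrt d$.
\end{proofof}

\begin{proofof}{Theorem \ref{th:cons}}
Summing the bound of Lemma~\ref{lem:cells} over the values of $M$, we get, for
every $\delta>0$,
$$\esp\rho_n\leq\delta+\sqrt2\,\prob(\rho_n>\delta)
\leq\delta+\sqrt2\,2^dq_d(\delta)\,\esp\left[\frac{k_n}{|\Rn|}\right].$$
Hence $\esp\rho_n\to0$. By Proposition~\ref{pro:main}, for every Lipschitz
function $g$,
$$\limsup_{n\to\infty}\esp\left|\eta_n(\bX^\star)-\eta(\bX^\star)\right|
\leq s\sqrt d\,(\gamma+1)\,\esp|\varphi(\bZ)-g(\bZ)|.$$
The right side can be made arbitrarily small, since Lipschitz functions are
dense in $L_1$ of any Borel probability measure on the sphere.
\end{proofof}

\section{Rates of convergence}
When $\varphi$ is itself Lipschitz, no approximation is needed. The smoothness
condition of \cite[section~5]{BCR} puts us in this case: for unit vectors with
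the same nonzero coordinates, it bounds $|\varphi(\bz)-\varphi(\bz')|$ by a
constant times $\sqrt{1-\cos(\bz,\bz')}=\|\bz-\bz'\|/\sqrt2$.

\begin{theo}\label{th:rate}
Assume that $(\mathbf F)$ holds, that $\varphi$ is $K$-Lipschitz and that
$|M|\geq3$. Then, for all $n\geq1$,
$$\esp\left|\eta_n(\bX^\star)-\eta(\bX^\star)\right|\leq
C\left\{\esp\left[\left(\frac{k_n}{|\Rn|}\right)^{1/(|M|-1)}\right]
+\frac1{\sqrt{k_n}}\right\},$$
where $C$ depends only on $d$, $s$, $K$ and the law of $M$.
\end{theo}
This implies Theorem~5.1 of \cite{BCR}. That result requires $|M|\geq4$, has
the larger exponent $1$ on the event $[k_n>|\Rn|]$, and carries the two
additional terms
$$\esp\left[\frac{k_n}{|\Rn|}\sum_{i\in\Rn}\esp\alpha_{ni}\right]
+\esp\left[\prod_{i\in\Rn}\alpha_{ni}\right],\qquad
\alpha_{ni}=\prob(M_i^{n+1-i}\not\supset M\,|\,M).$$
So, once the constant may depend on the law of $M$, the speed at which users
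disclose their ratings drops out of the bound.

\begin{exmp}{\bf(cont. Example \ref{ex:static})}
Let $\Rn=\{1,\hdots,n\}$ and $|M|=\ell\geq3$. Taking $k_n\sim n^{2/(\ell+1)}$
gives an error $\mathrm O(n^{-1/(\ell+1)})$, whatever the updating mechanism.
By contrast, if $\prob(M_1^j\not\supset M)$ is of order $1/\log j$, the first
additional term above is of order $k_n/\log n$ and diverges.
\end{exmp}

\begin{proofof}{Theorem \ref{th:rate}}
By Proposition~\ref{pro:main} with $g=\varphi$, we only have to bound
$\esp\rho_n$. There is a constant $c$, depending only on $d$, such that
$q_\ell(\delta)\leq c\,\delta^{1-\ell}$ for $\ell\leq d$ and
$0<\delta\leq\sqrt2$. To see this, draw a regular grid on the faces of
$[-1,1]^\ell$ and project it radially onto the sphere, which does not increase
distances.

Fix $m$ with $\prob(M=m)>0$, and put $\ell=|m|\geq3$ and
$t=(k_n/|\Rn|)^{1/(\ell-1)}$. Since $\rho_n\leq\sqrt2$, Lemma~\ref{lem:cells}
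gives
$$\esp\left[\rho_n\ind_{\{M=m\}}\,\big|\,\Rn\right]
\leq t+c\,t^{\ell-1}\int_t^\infty\delta^{1-\ell}\,\mathrm d\delta
\leq(1+c)\,t.$$
Let $p$ be the smallest positive value of $\prob(M=m)$. Summing over $m$ and
using the independence of $M$ and $\Rn$, we conclude that
$$\esp\rho_n\leq\frac{1+c}{p}\,
\esp\left[\left(\frac{k_n}{|\Rn|}\right)^{1/(|M|-1)}\right].$$
\end{proofof}

\section{Two counting lemmas}
The first lemma is the count announced in the introduction.

\begin{lem}\label{lem:cells}
For every non-empty $m\subset\{1,\hdots,d\}$ and every $\delta>0$,
$$\prob\left(\rho_n>\delta,\,M=m\,\big|\,\Rn\right)
\leq\frac{q_{|m|}(\delta)\,k_n}{|\Rn|+1}.$$
\end{lem}

\begin{proofof}{Lemma \ref{lem:cells}}
Condition on $\Rn$, and give the new user the label $0$, with $\bX_0=\bX$ and
$M_0^1=M$. By \eqref{eq:same}, the pairs $(M_i^1,\bX_i)$, $i\in\Rn\cup\{0\}$,
are independent and identically distributed.

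Partition the unit vectors vanishing outside $m$ into $q_{|m|}(\delta)$ cells
of diameter at most $\delta$. Place each user $i\in\Rn\cup\{0\}$ with
$M_i^1=m$ in the cell containing $\bX_i[m]/\|\bX_i[m]\|$. Call a user
\emph{isolated} if he is placed in a cell which receives at most $k_n$ users
in all. There are at most $q_{|m|}(\delta)k_n$ isolated users. By symmetry,
user $0$ is therefore isolated with probability at most
$q_{|m|}(\delta)k_n/(|\Rn|+1)$.

If $M=m$ and user $0$ is not isolated, then his cell contains at least $k_n$
users $i\in\Rn$. Each of them is complete, since
$M=M_i^1\subset M_i^{n+1-i}$, and so has $D_i=\|\bZ_i-\bZ\|\leq\delta$. Hence
$\rho_n\leq\delta$.
\end{proofof}

The second lemma is Stone's argument, applied directly to the set
$\In=\Nn\cap\Ln$ of selected complete users.

\begin{lem}\label{lem:cones}
For every Borel function $f\geq0$,
$$\esp\sum_{i\in\In}f(\bZ_i)\ind_{\{\bZ_i\neq\bZ\}}
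\leq\gamma\,k_n\,\esp f(\bZ).$$
\end{lem}

\begin{proofof}{Lemma \ref{lem:cones}}
For $i\in\Ln$, with $j$ ranging over $\Ln\setminus\{i\}$, consider the events
\begin{align*}
A_i&=\big[\bZ_i\neq\bZ,\mbox{ and }\|\bZ_j-\bZ\|<\|\bZ_i-\bZ\|
\mbox{ for fewer than $k_n$ indices }j\big],\\
B_i&=\big[\bZ_i\neq\bZ,\mbox{ and }\|\bZ_j-\bZ_i\|<\|\bZ_i-\bZ\|
\mbox{ for fewer than $k_n$ indices }j\big].
\end{align*}
By Fact~\ref{fact:gap}, $A_i$ occurs whenever $i\in\In$ and $\bZ_i\neq\bZ$.
Given $\Gn$, the set $\Ln$ is fixed, and exchanging $\bZ$ with $\bZ_i$
preserves the joint law (Fact~\ref{fact:iid}) and turns $A_i$ into $B_i$. The
quantity to be bounded is thus at most
$$\esp\sum_{i\in\Ln}f(\bZ_i)\ind_{A_i}
=\esp\Big[f(\bZ)\sum_{i\in\Ln}\ind_{B_i}\Big].$$
We show that at most $\gamma k_n$ of the $B_i$ occur. Partition the unit
sphere of $\R^d$ into $\gamma$ cells of diameter at most $1/2$. When
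$\bZ_i\neq\bZ$, write $\bZ_i-\bZ=t_i\bu_i$ with $t_i>0$ and $\|\bu_i\|=1$. If
$\bu_i$ and $\bu_j$ share a cell and $t_j\leq t_i$, then
$$\|\bZ_j-\bZ_i\|\leq(t_i-t_j)+t_j\|\bu_i-\bu_j\|<t_i=\|\bZ_i-\bZ\|.$$
Among the indices $i$ such that $B_i$ occurs and $\bu_i$ lies in a given cell,
take one with $t_i$ maximal. By this inequality and the definition of $B_i$,
there are fewer than $k_n$ others. Each cell therefore accounts for at most
$k_n$ indices.
\end{proofof}

\begin{rem}
Assumption \eqref{eq:same} belongs to the model of \cite{BCR}, but the proof
given there relies instead on every user eventually rating all $d$ items. Our
count also works under that hypothesis alone. Applied given $\Gn$ to $\bZ$ and
$(\bZ_i)_{i\in\Ln}$, it yields
$\prob(\rho_n>\delta\,|\,\Gn)\leq q_{|M|}(\delta)k_n/(|\Ln|+1)$. Choose $j_0$
with $\prob(M_1^{j_0}=\{1,\hdots,d\})\geq1/2$. Given $M$ and $\Rn$, the
variable $|\Ln|$ stochastically dominates a binomial variable with parameters
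$r=\max(|\Rn|-j_0+1,0)$ and $1/2$, so that
$$\esp\left[\frac1{|\Ln|+1}\,\Big|\,M,\Rn\right]\leq\frac2{r+1}
\leq\frac{2j_0}{|\Rn|+1}.$$
Lemma~\ref{lem:cells} then holds with an extra factor $2j_0\,\prob(M=m)$. Both
theorems follow as before, with $C$ depending on $j_0$ instead of the law of
$M$.
\end{rem}

\end{document}
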